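# Tight Bounds for Truthful Online Bike Rebalancing with Payment Caps and Sufficient Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Bike sharing platforms can pay riders to park where bicycles are needed. Lv et al. (2020) modeled this as a reverse auction in which each payment is capped by the predicted revenue of the assigned task. For one batch of users and a sufficient budget, they gave a truthful 2-approximation, TruPreTar, and a lower bound of $\sqrt2$. They left real-time decisions to future work.

We study the dynamic problem, with any number of batches in adversarial order, an arbitrary user–task graph, and a sufficient budget. We prove that no truthful, individually rational mechanism that respects the caps is better than 2-competitive, so running TruPreTar on each batch is optimal. The bound holds for randomized mechanisms, arbitrarily large batches and almost equal task values, even if all constraints are imposed only in expectation.

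We also consider markets in which each user can reach at most $d$ distinct task values. As the number of copies of each task grows, the optimal ratio tends to a constant $\rho_d$, which we characterize exactly. It satisfies $\rho_1=e/(e-1)$, $\rho_2>1.623$, and $\rho_d=2-(\pi^2/8+o(1))/d^2$.

## 1 Introduction

Shared bicycles accumulate where trips end, which is often far from where the next trips begin. An operator can correct this by paying riders to make short detours. Demand forecasts tell it what each detour is worth, and it does not want to pay more than that.

Lv et al. (2020) turned this requirement into a mechanism design problem. Users have private costs, tasks have public values, and a winner's payment is capped by the value of her task. The goal is to maximize the total value of the assigned tasks. With a sufficient budget, their mechanism TruPreTar is a 2-approximation, and they proved a lower bound of $\sqrt2$ for deterministic mechanisms. A factor of 2 is known to be tight for deterministic mechanisms in two related one-shot problems: auctions with variable reserve prices (Zhang, Wu, and Bei 2018) and weighted matching without money (Dughmi and Ghosh 2010).

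These results concern one batch of users. A real platform faces a stream of batches, and a task assigned now is unavailable later. Without incentives, this is online vertex-weighted matching, whose optimal ratio is $e/(e-1)\approx1.582$ (Karp, Vazirani, and Vazirani 1990; Aggarwal et al. 2011). That ratio remains optimal when tasks have many copies (Kalyanasundaram and Pruhs 2000; Mehta et al. 2007). To our knowledge, it was the best available lower bound for randomized mechanisms in the dynamic problem.

Other work on truthful online matching has no task-dependent caps. Vaze (2017) considers a budget and random arrivals. Feldman et al. (2022) consider online items and offline buyers, and their results include a lower bound of 2 for truthfulness in expectation when edges are private. Without incentives, Gamlath et al. (2019) show that 2 is optimal when edges arrive one at a time. In our problem, a user's edges are public and arrive together.

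The cap creates a different obstacle. An online algorithm beats 2 by steering users toward lightly used tasks. Under a cap, steering a user toward a slightly less valuable task means offering her less, and she may refuse. We show that in the worst case this risk cancels the entire gain.

Our contributions are as follows. All of them assume a sufficient budget, adversarial arrivals and an arbitrary bipartite graph.

- **The ratio 2 cannot be improved** in the dynamic problem, even by randomized mechanisms whose constraints hold only in expectation (Corollary 1). Dropping either truthfulness or the cap restores $e/(e-1)$.
- **We find the optimal ratio for every number of task values.** If each user reaches at most $d$ distinct values, no such mechanism beats $\rho_d$ (Theorem 3). A posted-price mechanism, RecordOffer, approaches $\rho_d$ when all tasks have many copies (Theorem 2).
- **We evaluate this ratio.** We prove $1+\cos\frac{2\pi}{2d+3}\le\rho_d<2$ and $d^2(2-\rho_d)\to\pi^2/8$ (Theorem 4).

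## 2 Model

The platform knows a finite set of task *types*. Type $j$ consists of $s_j\ge1$ identical tasks of value $r_j>0$. Users arrive in batches of $n$, and $n=1$ is the real-time case. User $i$ has a private cost $c_i\ge0$ and a public set of neighboring types, revealed on arrival.

After seeing the bids of a batch, the mechanism irrevocably gives each of its users at most one unassigned neighboring task, and sets their payments. One batch with all $s_j=1$ is the bipartite-graph auction of Lv et al. We allow any bipartite graph. Every such graph arises from a relocation range on some road network: make each edge a road whose length equals the range.

The budget is *sufficient*, meaning at least the total value of all tasks. A **$(d,s)$-market** is one in which every $s_j\ge s$ and the neighbors of each user carry at most $d$ distinct values.

Fix the earlier batches and the other bids in the batch of user $i$. When she bids $b$, let $x_{ij}(b)$ be the probability that she gets type $j$, let $x_i(b)=\sum_jx_{ij}(b)$, and let $p_i(b)$ be her expected payment. A mechanism is **admissible** if the following always hold.

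- *Incentive compatibility:* $p_i(c)-c\,x_i(c)\ge p_i(b)-c\,x_i(b)$ for all $b,c$.
- *Individual rationality:* $p_i(c)\ge c\,x_i(c)$.
- *Payment cap:* $p_i(c)\le\sum_jr_jx_{ij}(c)$.

It is **strongly admissible** if they hold for every outcome of its coins. Our lower bound covers all admissible mechanisms, and our upper bounds use strongly admissible ones.

Let ALG be the expected total value of the assigned tasks under truthful bidding. Let OPT be the maximum value of a matching that uses only edges with $c_i\le r_j$. A mechanism is *$\rho$-competitive* if $\rho\cdot\mathrm{ALG}\ge\mathrm{OPT}$ on every market. The market is fixed before the coins are tossed.

### 2.1 Limits of Existing Mechanisms

The following observations are direct consequences of earlier work.

**Repeated TruPreTar.** Run TruPreTar on each batch with the remaining tasks. This is strongly admissible. With a sufficient budget, its allocation in a batch is a greedy matching that scans tasks by decreasing value (Lv et al. 2020, Theorem 1 and the proof of Theorem 3).

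Consider a user and her task in an optimal matching. If that task is never assigned, the user must have received a task of at least the same value. Summing over the optimal matching gives $\mathrm{OPT}\le2\,\mathrm{ALG}$.

**One batch.** An example in the style of Dughmi and Ghosh shows that 2 is tight for deterministic mechanisms. Two users share a task of value $1+\epsilon$, and each also has her own task of value 1. A ratio below $(2+\epsilon)/(1+\epsilon)$ requires both to win at costs $(1+\epsilon,0)$ and at costs $(0,1+\epsilon)$. At costs $(0,0)$, incentive compatibility then forces both payments to be at least $1+\epsilon$, which violates the cap.

Randomization removes this obstacle. Fix a random order of the users. Take the tasks by decreasing value, and offer each at its value to its unmatched neighbors in that order. A user's first offer is her best and does not depend on her bid, so this is strongly admissible. The $1-1/e$ guarantee of Ranking (Karp, Vazirani, and Vazirani 1990) applies to every prefix of the tasks, which gives ratio $e/(e-1)$.

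**Online matching.** The algorithm of Aggarwal et al. (2011) is $e/(e-1)$-competitive for online vertex-weighted matching. Without incentive compatibility, we can run it on the edges with $c_i\le r_j$. Without the cap, we can post the price $\max_jr_j$ and run it on all edges of the users who accept.

A stronger randomized lower bound must therefore use incentives, caps and online arrival together.

## 3 Mechanism Design of RecordOffer

We first define the constant that governs the problem. For a finite set $\Theta\subset[1,\infty)$, let $\lfloor w\rfloor_\Theta$ be the largest element of $\Theta\cup\{0\}$ that is at most $w$.

**Definition 1.** For a random variable $W$ with values in $(1,\infty)$, put

$$\rho_d(W)=\max\left\{\mathbb E\frac{W}{W-1},\ \sup_{|\Theta|\le d}\mathbb E\lfloor W\rfloor_\Theta\right\},\qquad \rho_d=\inf_W\rho_d(W).$$

The first term reflects the limited supply of each task type. The second reflects the cost of not knowing which of $d$ prices a user will accept.

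Fix $W$ with $\rho_d(W)<\infty$, and let $\gamma=1/\rho_d(W)$. Let $w:(0,\gamma)\to(1,\infty)$ be nonincreasing and such that $w(U)$ has the law of $W$ when $U$ is uniform on $(0,\gamma)$. Put $h=1/w$. Then

$$\int_0^\gamma\frac{dt}{1-h(t)}\le1,\qquad \int_0^\gamma\lfloor w(t)\rfloor_\Theta\,dt\le1\quad\text{whenever }|\Theta|\le d. \tag{1}$$

For $x\in[0,1]$, let $y(x)$ be the least $y\in[0,\gamma]$ with $\int_y^\gamma dt/(1-h(t))\le x$. This function is nonincreasing, with $y(0)=\gamma$, $y(1)=0$, and $y(x)<\gamma$ for $x>0$. If $m_j$ tasks of type $j$ have been assigned, its **score** is $y_j=y((m_j+1)/s_j)$.

The key idea is to consider a cheaper type only when its score sets a new record, and to weight it by the margin of that record.

> **Algorithm 1: RecordOffer.** Process the users of each batch in an order independent of their bids. For each user:
>
> 1. Sort her neighboring types by decreasing value, breaking ties by decreasing score.
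> 2. Keep each type whose score is positive and exceeds all earlier scores. Call the kept types $j_1,\dots,j_k$, with scores $\eta_1<\dots<\eta_k$. Put $\eta_0=0$.
> 3. Choose $j_a$ with probability $(\eta_a-\eta_{a-1})\,w(\eta_a)$. With the remaining probability, choose nothing.
> 4. If $j_a$ is chosen and her bid is at most $r_{j_a}$, assign her a task of that type and pay her $r_{j_a}$.

For a walk-through, take $W\equiv2$. Suppose a user sees values $9,7,4$ with scores $0.2,0.1,0.45$. The middle type is dropped. She is offered the first type with probability $0.4$ and the last with probability $0.5$.

## 4 Analysis of RecordOffer

**Lemma 1.** *On a $(d,s)$-market, the probabilities in step 3 sum to at most 1, and the supply of each type is respected.*

*Proof.* At most one type of each value is kept, so $k\le d$. Let $\Theta=\{w(\eta_1),\dots,w(\eta_k)\}$. For $t\in(\eta_{a-1},\eta_a]$ we have $\lfloor w(t)\rfloor_\Theta\ge w(\eta_a)$. The second inequality in (1) now bounds the sum by 1. A type with $m_j=s_j-1$ has score 0 and is never offered again. ∎

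**Theorem 1.** *RecordOffer is strongly admissible on $(d,s)$-markets.*

*Proof.* For fixed coins, each user receives at most one take-it-or-leave-it offer. The offer does not depend on her bid, and its price equals the value of the task. ∎

## 5 Theoretical Guarantee on Revenue

### 5.1 Upper Bound

The analysis follows the online primal–dual method (Buchbinder, Jain, and Naor 2007).

**Theorem 2.** *On every $(d,s)$-market with sufficient budget, RecordOffer satisfies*

$$\mathrm{ALG}\ge\left(\frac1{\rho_d(W)}-\frac1s\right)\mathrm{OPT}.$$

*Proof.* Write $\bar y_j=y(m_j/s_j)$. By the definition of $y(\cdot)$, we have $\int_{y_j}^{\bar y_j}dt/(1-h(t))\le1/s_j$. Since $h$ is nondecreasing,

$$\bar y_j-y_j\le\frac1{s_j},\qquad\text{and}\qquad \bar y_j-y_j\le\frac{1-h(y_j)}{s_j}\ \text{ if }y_j>0. \tag{2}$$

Maintain $\beta_j=r_j(\gamma-\bar y_j)$, which starts at 0 and never decreases. If user $i$ is assigned type $j$ when its score is $y_j$, put $\alpha_i=r_jh(y_j)$. Unassigned users have $\alpha_i=0$.

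By (2), such an assignment raises $s_j\beta_j$ by at most $r_j(1-h(y_j))$. Hence $\sum_i\alpha_i+\sum_js_j\beta_j$ never exceeds the revenue.

Take an edge $(i,j)$ with $c_i\le r_j$, and condition on the state just before $i$ is processed. If $y_j>0$, some kept type $j_a$ has $r_{j_a}\ge r_j$ and $\eta_a\ge y_j$. The user would accept each of $j_1,\dots,j_a$. Since $wh=1$, the conditional expectation of $\alpha_i$ is at least

$$\sum_{a'\le a}r_{j_{a'}}(\eta_{a'}-\eta_{a'-1})\ge r_jy_j.$$

The bound $r_jy_j$ also holds trivially if $y_j=0$. By (2), the final $\beta_j$ is at least $r_j(\gamma-y_j-1/s)$. Thus $\mathbb E[\alpha_i+\beta_j]\ge r_j(\gamma-1/s)$. Summing over an optimal matching proves the theorem. ∎

### 5.2 Lower Bound

We now show that no admissible mechanism beats $\rho_d$. Our adversary holds a large stock of tasks at every level of use. It puts a shadow price on each level, raising the price when the stock runs low. Whatever these prices are, it finds users who leave the mechanism with no good choice.

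Deriving hard instances from the failure of every dual solution is in the spirit of Devanur and Jain (2012). The quadratic potential that keeps the stock stable comes from approachability (Blackwell 1956) and the drift-plus-penalty method (Neely 2010).

In this subsection, fix $d,s,n$, an integer $q\ge12$, and any $\gamma\in(1/\rho_d,1)$. This interval is nonempty because $\rho_d\ge\rho_1>1$ by Theorem 4(a), whose proof is independent of this section.

**Definition 2.** A *ladder* is a sequence $(H_a,Y_a)_{a=1}^k$, with $1\le k\le d$, such that

$$0<H_1<\dots<H_k\le1,\qquad 0=Y_0<Y_1\le\dots\le Y_k\le1,\qquad \sum_{a=1}^k\frac{Y_a-Y_{a-1}}{H_a}\ge1.$$

The next lemma is our only use of admissibility. It applies Myerson's (1981) payment argument to an equal-revenue distribution.

**Lemma 2.** *Take a ladder and numbers $r^*$ and $\sigma>0$ such that every $\kappa_a=r^*-\sigma H_a$ is nonnegative. Fix an admissible mechanism, the earlier batches, and the neighborhoods in the current batch. Then one can give each user $i$ of the batch a cost $\kappa_{a(i)}$ so that the resulting assignment probabilities satisfy*

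$$\sum_i\sum_jx_{ij}\,\frac{r^*-r_j}{\sigma}\le\sum_iY_{a(i)}.$$

*Proof.* Draw the indices $a(i)$ independently with $\Pr[a(i)\ge a]=H_1/H_a$. Then

$$\mathbb E\,Y_{a(i)}=\sum_a(Y_a-Y_{a-1})\frac{H_1}{H_a}\ge H_1.$$

Fix $i$ and the other users' costs. Put $x_a=x_i(\kappa_a)$ and $u_a=p_i(\kappa_a)-\kappa_ax_a$. Individual rationality gives $u_1\ge0$. Incentive compatibility gives $u_{a+1}\ge u_a+\sigma(H_{a+1}-H_a)x_a$. Therefore

$$\mathbb E\,u_{a(i)}\ge\sigma\sum_{a<k}(H_{a+1}-H_a)\,x_a\frac{H_1}{H_{a+1}}=\sigma\sum_{a<k}\Pr[a(i)=a]\,H_ax_a.$$

By the cap,

$$\sum_jx_{ij}(\kappa_a)(r^*-r_j)\le r^*x_a-p_i(\kappa_a)=\sigma H_ax_a-u_a.$$

At $a=a(i)$, the right side has expectation at most $\sigma\Pr[a(i)=k]\,H_kx_k\le\sigma H_1$. So the claimed inequality holds in expectation, and hence for some choice of the indices. ∎

Let $I_\ell=[\ell/q,(\ell+1)/q]$ for $0\le\ell<q$. A **price curve** is a function $G:[0,1]\to\mathbb R$ that is affine on each $I_\ell$, with $G(0)=0$ and $G(1)=\gamma$. It need not be monotone. We write $g_\ell$ for its slope on $I_\ell$.

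**Lemma 3.** *If all slopes of a price curve are below 1, there are a ladder and indices $\ell_a$ such that $1-g_{\ell_a}\le H_a$, and $G\le\gamma-Y_a+1/q$ on $I_{\ell_a}$.*

*Proof.* For $t\in(0,\gamma)$, let $\ell(t)$ be the least $\ell$ with $G((\ell+1)/q)\ge\gamma-t$. Then $G(\ell(t)/q)<\gamma-t$, so $0<g_{\ell(t)}<1$. Each index $\ell$ that occurs does so on a set of length at most $g_\ell/q$. Hence $\int_0^\gamma dt/g_{\ell(t)}\le1$.

Put $W(t)=1/(1-g_{\ell(t)})$, with $t$ uniform on $(0,\gamma)$. Since $W/(W-1)=1/g_{\ell(t)}$, we have $\mathbb E[W/(W-1)]\le1/\gamma<\rho_d$. By Definition 1, some $\Theta=\{\theta_1>\dots>\theta_k\}$ with $k\le d$ must satisfy $\mathbb E\lfloor W\rfloor_\Theta\ge1/\gamma$.

Let $E_a=\{t:W(t)\ge\theta_a\}$, and discard the thresholds for which $E_a$ has length 0. Let $Y_a$ be the length of $E_a$, and let $H_a=1/\theta_a$. This is a ladder, because

$$\sum_a\frac{Y_a-Y_{a-1}}{H_a}=\int_0^\gamma\lfloor W(t)\rfloor_\Theta\,dt\ge1.$$

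Among the indices $\ell(t)$ with $t\in E_a$, choose $\ell_a$ to minimize $G(\ell/q)$. Then $1-g_{\ell_a}\le H_a$ and $G(\ell_a/q)\le\gamma-\sup E_a\le\gamma-Y_a$. On $I_{\ell_a}$ the curve rises by less than $1/q$. ∎

Lemma 2 is useful when the task values are spaced like the numbers $H_a$. However, each value will have its own price curve and hence its own ladder. We reconcile the ladders by a standard argument for approximate arithmetic progressions (see Rödl and Sales 2022). Put

$$C=dq^{2d},\qquad V=q^C,\qquad \mathcal V=\left\{1+\frac{v}{qV}:v=0,\dots,V-1\right\}.$$

A **cell** is a pair $(r,\ell)$ with $r\in\mathcal V$ and $0\le\ell<q$.

**Lemma 4.** *Suppose each $r\in\mathcal V$ has a price curve $G_r$, and all slopes $g_{r,\ell}$ are below 1. Then there are a ladder, numbers $r^*$ and $\sigma>0$, and cells $(r_a,\ell_a)$, not necessarily distinct, such that for every $a$:*

1. $0\le r^*-\sigma H_a\le r_a$;
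2. $1-g_{r_a,\ell_a}\le(r^*-r_a)/\sigma+3/q$;
3. $G_{r_a}\le\gamma-Y_a+2/q$ *on* $I_{\ell_a}$.

*Proof.* Apply Lemma 3 to each curve. Color $r$ by the sequence $(\lceil qH_a\rceil,\lceil qY_a\rceil)_a$ of its ladder. There are at most $C$ colors.

Start with the interval $[1,1+1/q)$ and cut it into $q$ equal half-open parts. If a color present in the interval is missing from some part, pass to that part and repeat. Each step loses a color, so we stop within $C-1$ steps. Up to that point, every part contains a value of $\mathcal V$.

We obtain an interval, of length $\sigma\le1/q$, and a color that appears in all its $q$ parts. Let $r^*$ be the left endpoint of the highest part. The parts are

$$\left[r^*-\frac{m\sigma}{q},\ r^*-\frac{(m-1)\sigma}{q}\right),\qquad m=0,\dots,q-1.$$

Take the ladder of any value of this color. Choose $r_a$ of this color in part $m=\lceil qH_a\rceil-1$. Then

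$$H_a-\frac2q\le\frac{r^*-r_a}{\sigma}\le H_a.$$

Together with $r^*\ge1\ge\sigma$, this gives item 1. The ladder of $r_a$ differs from the chosen ladder by at most $1/q$ in every entry. Let $\ell_a$ be the $a$-th index that Lemma 3 gives for $G_{r_a}$. Items 2 and 3 follow. ∎

**The tasks.** The adversary plays $T$ rounds. Set

$$N=dq,\qquad M=N(q^2+1),\qquad S=sn\,dM,\qquad Q=2(dM)^2,$$

$$Z=3M+\left\lceil\sqrt{2Qd(M+8)T}\right\rceil.$$

A **block** consists of $S$ tasks of one value, grouped into types of $s$ tasks. Each block has a **mark** in $[0,1]$ and is either *live* or *retired*. For each $r\in\mathcal V$, create $MT$ blocks with mark 0, and $Z$ blocks with mark $\ell/q$ for each $0<\ell<q$. All blocks start live.

A mark is the fraction of a block that the adversary counts as used. It is only bookkeeping, since all tasks are initially unassigned. A live block of value $r$ *lies in* cell $(r,\ell)$ if its mark is in $[\ell/q,(\ell+1)/q)$. It is *off-grid* if its mark is not a multiple of $1/q$.

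**The prices.** Let $\phi_\ell(x)=\max\{0,1-|qx-\ell|\}$. Define

$$z_{r,\ell}=\sum_{\text{live blocks of value }r}\phi_\ell(\text{mark})-Z\quad(0<\ell<q),\qquad F=\sum_{\text{live blocks}}\phi_q(\text{mark}).$$

Thus $z$ measures the change in stock, and $F$ approximately counts the full blocks. Initially $z=0$ and $F=0$. At the start of each round, define price curves by $G_r(\ell/q)=-z_{r,\ell}/Q$ for $0<\ell<q$. They stay fixed during the round.

> **Algorithm 2: The adversary.** In each of $T$ rounds, do one of the following.
>
> **Gift round.** If some $g_{r,\ell}\ge1$, move $qN$ live blocks of value $r$ from mark $\ell/q$ to mark $(\ell+1)/q$. No user arrives.
>
> **Auction round.** Otherwise, apply Lemma 4.
>
> 1. From each distinct cell $(r_a,\ell_a)$, select $M$ blocks, including all its off-grid blocks. A selected block is *open* until its mark reaches the right end of that cell.
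> 2. Send $NS$ users in batches of $n$. Each user is adjacent to exactly the tasks of the currently open blocks. Choose the costs of each batch by Lemma 2.
> 3. After each batch, raise the mark of each open block by $1/S$ times the expected number of its tasks assigned to that batch. Truncate the raise at the right end of the cell.
> 4. At the end of the round, let $\nu_a$ be the number of its users with cost $\kappa_a$. For each $a$, retire $\lfloor\nu_a/S\rfloor$ of the live blocks selected from $(r_a,\ell_a)$, using open blocks whenever possible.
>
> **Final phase.** After round $T$, for each live block with mark 1, send $S$ users of cost 0 who are adjacent only to that block.

The adversary uses only expectations over the mechanism's coins. It therefore produces one fixed $(d,s)$-market.

Let $D$ be the number of retired blocks. Let $A$ be $1/S$ times the expected number of tasks assigned in auction rounds, plus $N$ for each gift round.

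**Lemma 5.** *All $T$ rounds can be carried out, and afterwards $A\le\gamma(D+F)+8dT$.*

*Proof.* Consider the potential

$$\Phi=A-\gamma(D+F)+\frac{\|z\|_2^2}{2Q},$$

which starts at 0. We first show that any round that can be carried out raises $\Phi$ by at most $8d$.

Let $\Gamma$ be the sum of $G_r(\text{mark})$ over the live blocks, at the prices of the round. Then $\Delta\Gamma=\gamma\Delta F-\langle z,\Delta z\rangle/Q$. A round changes at most $dM$ blocks, so $\|\Delta z\|_2\le2dM$ and $\|\Delta z\|_2^2/(2Q)\le1$. Hence

$$\Delta\Phi\le\Delta A-\gamma\Delta D-\Delta\Gamma+1. \tag{3}$$

In a gift round, $\Delta A=N$, $\Delta D=0$ and $\Delta\Gamma\ge N$. So $\Delta\Phi\le1$.

In an auction round, let $X_{r,\ell}$ be $1/S$ times the expected number of tasks assigned from the blocks selected from cell $(r,\ell)$. Then $\Delta A=\sum X_{r,\ell}\le N$. Each selected block is truncated at most once and loses at most $n/S$. The total loss is thus at most $dMn/S\le1$.

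All slopes are below 1, so the raises increase $\Gamma$ by at least $\sum g_{r,\ell}X_{r,\ell}-1$. By Lemma 4(2) and Lemma 2, steps 2 and 3 contribute to $\Delta A-\Delta\Gamma$ at most

$$\sum(1-g_{r,\ell})X_{r,\ell}+1\ \le\ \sum\frac{r^*-r}{\sigma}X_{r,\ell}+3d+1\ \le\ \sum_a\frac{\nu_aY_a}{S}+3d+1.$$

By Lemma 4(3), retiring a block for index $a$ contributes at most $-Y_a+2/q$ to $-\gamma\Delta D-\Delta\Gamma$. At most $N$ blocks are retired, and $Y_a\le1$. So step 4 contributes at most

$$-\sum_a\left\lfloor\frac{\nu_a}{S}\right\rfloor Y_a+2d\ \le\ -\sum_a\frac{\nu_aY_a}{S}+3d.$$

Substituting in (3) gives $\Delta\Phi\le6d+2\le8d$.

Next, suppose $t<T$ rounds have been carried out. Only blocks changed in these rounds contribute to $D+F$, each by at most 1. Hence $D+F\le dMt$. Since $A\ge0$ and $\Phi\le8dt$,

$$\|z\|_2^2\le2Qd(M+8)T,\qquad\text{so}\qquad Z+z_{r,\ell}\ge3M.$$

Step 1 ensures that no cell ever has more than $M$ off-grid blocks. Off-grid blocks therefore contribute at most $2M$ to $Z+z_{r,\ell}$. So at least $M$ live blocks of value $r$ have mark exactly $\ell/q$.

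The same holds at mark 0, where each round uses at most $M$ of the initial $MT$ blocks. Since $qN\le M$, round $t+1$ can be carried out. By induction, all rounds can be, and the final bound $\Phi\le8dT$ proves the lemma. ∎

**Lemma 6.** *On the resulting market,*

$$\mathrm{ALG}\le(1+1/q)\,S\,(A+VqZ),\qquad \mathrm{OPT}\ge S\,(D+F-VM-dT).$$

*Proof.* Define the *credit* of a block as its initial mark, plus its gift raises, plus $1/S$ times the expected number of its tasks assigned in auction rounds. The credits sum to at most $A+VqZ$, and each credit is at least the block's mark.

A block used in the final phase has credit at least 1 and contains only $S$ tasks. Any other block is assigned tasks only in auction rounds. In both cases, the expected number of assigned tasks is at most $S$ times the credit. All values are below $1+1/q$, which proves the first bound.

Call an auction round *bad* if one of its cells ends with fewer than $N$ open blocks. In a bad round, more than $M-N=Nq^2$ blocks reach the right end of a cell.

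Marks start on the grid and stop at every grid point, and gifts cross whole cells. So each such event completes a crossing of length $1/q$ made entirely by auction raises. Auction raises total at most $NT$, which allows at most $qNT$ such events. There are therefore at most $T/q$ bad rounds, and they retire at most $NT/q=dT$ blocks.

In every other auction round, all retired blocks are open, so they are adjacent to all users of the round. Since $\kappa_a\le r_a$, the $\nu_a$ users of cost $\kappa_a$ can fill the blocks retired for index $a$. This fills at least $D-dT$ retired blocks.

Off-grid blocks contribute at most $VM$ to $F$. So at least $F-VM$ live blocks have mark 1, and the final users can fill them. All values are at least 1, which proves the second bound. ∎

**Theorem 3.** *Fix integers $d,s,n\ge1$ and $\epsilon>0$. For every admissible mechanism, there is a $(d,s)$-market with sufficient budget, batches of $n$ users, and all values in $[1,1+\epsilon]$, on which*

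$$\mathrm{ALG}\le\left(\frac1{\rho_d}+\epsilon\right)\mathrm{OPT}.$$

*Moreover, OPT can be made arbitrarily large.*

*Proof.* Each round raises $A+D$ by at least $N-d=(q-1)d$. By Lemma 5,

$$(q-1)dT\le A+D\le2(D+F)+8dT.$$

Hence $D+F\ge(q-9)dT/2$. Let $T\to\infty$ with $q$ fixed. Then $Z=O(\sqrt T)$, while $V$, $M$ and $S$ stay constant. Lemmas 5 and 6 give $\mathrm{OPT}\to\infty$ and

$$\limsup_{T\to\infty}\frac{\mathrm{ALG}}{\mathrm{OPT}}\le\left(1+\frac1q\right)\frac{\gamma+16/(q-9)}{1-2/(q-9)}.$$

Choose $\gamma$ close to $1/\rho_d$, then $q$ large, and then $T$ large. ∎

Theorems 2 and 3 show that the optimal competitive ratio on $(d,s)$-markets tends to $\rho_d$ as $s\to\infty$. In this limit, neither batching nor relaxing the constraints to hold in expectation improves on one posted price per user.

## 6 Evaluation of the Ratio

**Theorem 4.**

*(a)* $\rho_1=e/(e-1)$.

*(b) For every $d\ge1$,* $\ 1+\cos\frac{2\pi}{2d+3}\le\rho_d<2$.

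*(c) As $d\to\infty$,* $\ \rho_d=2-\frac{\pi^2}{8d^2}+o(d^{-2})$.

*Proof.* **Part (a).** Suppose $\rho=\rho_1(W)$ is finite. Then $\rho>1$, and $\Pr[W\ge t]\le\rho/t$ for all $t\ge1$. So $W$ is stochastically dominated by $\rho/U$, where $U$ is uniform on $(0,1)$. Since $w/(w-1)$ is decreasing,

$$\rho\ge\mathbb E\frac W{W-1}\ge\mathbb E\frac1{1-U/\rho}=\rho\ln\frac\rho{\rho-1}.$$

Thus $\rho\ge e/(e-1)$. The choice $W=\frac{e}{(e-1)U}$ attains this value.

**Lower bound in (b).** Put $\theta=2\pi/(2d+3)$ and

$$u_a=\frac{\sin((a-\frac12)\theta)}{\sin((a+\frac12)\theta)},\qquad a=0,\dots,d.$$

Then $u_0=-1$ and $u_1,\dots,u_d>0$. The sum-to-product formula gives $u_a+1/u_{a+1}=2\cos\theta$ for $a<d$. Since $(d+\frac32)\theta=\pi$, it also gives $u_d=2\cos\theta$.

Let $\Theta=\{1+u_1,\dots,1+u_d\}$. For $w>1$, let $a$ be the largest index with $u_a\le w-1$. If $a<d$, then $1/(w-1)>1/u_{a+1}$. In all cases,

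$$\lfloor w\rfloor_\Theta+\frac w{w-1}\ge2+u_a+\frac1{w-1}\ge2+2\cos\theta.$$

Taking expectations gives $2\rho_d(W)\ge2+2\cos\theta$ for every $W$.

**Lower bound in (c).** We use a random $\Theta$. For large $d$, put

$$K=\lceil d^{3/4}\rceil,\qquad \alpha=\frac{\pi}{d-K},\qquad \delta=\frac{\sin\alpha}{2},\qquad \tau=\frac{\sin\alpha}{\alpha}.$$

Let $U$ be uniform on $(0,1)$. The set $\Theta$ contains the points $2-1/m$ for $m=1,\dots,K$. It also contains those of the points

$$2+\delta\tan\left(-\frac\pi2+(a+U)\alpha\right),\qquad a=0,\dots,d-K-1,$$

that are at least 1. Since $1\in\Theta$, omitting the smaller points has no effect on rounding a number $w>1$. Write $w=2+\omega$.

If $\omega<-1/K$, then $-1/m\le\omega<-1/(m+1)$ for some $m<K$. Hence

$$\lfloor w\rfloor_\Theta+\frac{w}{w-1}\ge\left(2-\frac1m\right)+\left(2+\frac1m\right)=4.$$

If $\omega\ge-1/K$, write $\omega=\delta\tan\psi$ with $|\psi|<\pi/2$. Then $\cos(\psi-\alpha)/\cos\psi=\cos\alpha+2\omega>0$, so $\psi-\alpha>-\pi/2$. The largest grid angle not exceeding $\psi$ is therefore uniform on $(\psi-\alpha,\psi]$. Integrating the tangent gives

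$$\mathbb E_U\lfloor w\rfloor_\Theta+\frac w{w-1}\ge4+f(\omega),\qquad f(\omega)=\frac\tau2\ln(\cos\alpha+2\omega)-\frac\omega{1+\omega}.$$

The derivative $f'$ has the sign of $\tau\omega^2-2(1-\tau)\omega+(\tau-\cos\alpha)$. This quadratic is positive for small $\alpha$, because $(1-\tau)^2=O(\alpha^4)$ while $\tau(\tau-\cos\alpha)\sim\alpha^2/3$. So $f$ is increasing, and Taylor expansion gives

$$f(\omega)\ge f(-1/K)=-\frac{\alpha^2}4+O\!\left(K^{-3}+\frac{\alpha^2}K+\alpha^4\right)=-\frac{\pi^2}{4d^2}+o(d^{-2}).$$

Taking expectations gives $2\rho_d(W)\ge4-\pi^2/(4d^2)-o(d^{-2})$, uniformly in $W$.

**Upper bounds in (b) and (c).** Let $X$ have a positive, continuous, symmetric density $\varphi$ on $[-\Lambda,\Lambda]$. Put $v=\mathbb EX^2$ and $J=(\int\sqrt\varphi)^2$. We first bound the mean error of rounding $X$ down to a set consisting of $-\Lambda$ and at most $d$ other points. This is the classical quantization estimate (Panter and Dite 1951).

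Cut the interval into $m=\lceil\sqrt d\rceil$ half-open pieces of equal length $\lambda$. Add their left endpoints to the set, which can only reduce the error. Suppose piece $a$ contains $k_a$ points, and let $\varphi_a$ be the infimum of the density on it. Then $\sum_ak_a\le d+m$. By convexity and the Cauchy–Schwarz inequality, the mean error is at least

$$\sum_a\frac{\varphi_a\lambda^2}{2k_a}\ge\frac{\left(\sum_a\lambda\sqrt{\varphi_a}\right)^2}{2(d+m)}=:e_d.$$

Here $e_d>0$ and $e_d=(J+o(1))/(2d)$.

Let $W=2+\mu+\zeta X$ for small $\mu,\zeta>0$. For every $\Theta$ with $|\Theta|\le d$,

$$\mathbb E\lfloor W\rfloor_\Theta\le2+\mu-\zeta e_d,\qquad \mathbb E\frac W{W-1}=2-\mu+\zeta^2v+O(\mu^2+\zeta^3).$$

For fixed $d$, take $\mu=\zeta e_d/2$ with $\zeta$ small. Both bounds are then below 2, which proves (b).

For (c), take $\zeta=e_d/(2v)$ and $\mu=3e_d^2/(8v)$. Then

$$\rho_d\le2-\frac{e_d^2}{8v}+O(d^{-3})=2-\frac{J^2+o(1)}{32\,v\,d^2}.$$

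Choose $\varphi$ proportional to $(1+x^2)^{-2}$. As $\Lambda\to\infty$, we have $v\to1$ and $J\to2\pi$. Hence $\liminf_d d^2(2-\rho_d)\ge\pi^2/8$. ∎

**Corollary 1.** *With sufficient budget and adversarial arrivals on arbitrary bipartite graphs, the optimal competitive ratio of admissible mechanisms is exactly 2, and repeated TruPreTar attains it. This remains true for any fixed batch size, any fixed minimum number of tasks per type, and values restricted to $[1,1+\epsilon]$ for any $\epsilon>0$.*

*Proof.* The upper bound is in Section 2.1. For the lower bound, let $d\to\infty$ in Theorems 3 and 4(b). ∎

**Practical guideline.** Theorem 4 gives the following bounds, rounded down.

| Distinct values $d$ within a user's reach | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Lower bound on the ratio | 1.581 | 1.623 | 1.766 | 1.885 | 1.962 |

Two values already make the problem harder than online matching without incentives. If forecasts can place ten distinct values within a rider's reach, no admissible mechanism improves the worst-case guarantee of repeated TruPreTar by more than 2%.

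## 7 Conclusion and Future Work

With a sufficient budget and adversarial arrivals, the factor 2 of Lv et al. is the exact limit for dynamic truthful rebalancing with payment caps. When users reach at most $d$ values and the number of copies of each task grows, the limit is $\rho_d$.

Several questions remain open. Our upper bound below 2 needs many copies of each task, and we do not know whether $\rho_d$ is attainable with single copies for $d\ge2$. Our hard markets are very large, and we have not realized their neighborhoods as discs in the plane. Better ratios may be possible under that geometry or with a bounded number of batches.

## References

Aggarwal, G.; Goel, G.; Karande, C.; and Mehta, A. 2011. Online vertex-weighted bipartite matching and single-bid budgeted allocations. In *SODA*.

Blackwell, D. 1956. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6.

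Buchbinder, N.; Jain, K.; and Naor, J. 2007. Online primal-dual algorithms for maximizing ad-auctions revenue. In *ESA*.

Devanur, N. R., and Jain, K. 2012. Online matching with concave returns. In *STOC*.

Dughmi, S., and Ghosh, A. 2010. Truthful assignment without money. In *EC*. arXiv:1001.0436.

Feldman, M.; Fusco, F.; Leonardi, S.; Mauras, S.; and Reiffenhäuser, R. 2022. Truthful matching with online items and offline agents. arXiv:2211.02004.

Gamlath, B.; Kapralov, M.; Maggiori, A.; Svensson, O.; and Wajc, D. 2019. Online matching with general arrivals. In *FOCS*.

Kalyanasundaram, B., and Pruhs, K. 2000. An optimal deterministic algorithm for online b-matching. *Theoretical Computer Science* 233.

Karp, R. M.; Vazirani, U. V.; and Vazirani, V. V. 1990. An optimal algorithm for on-line bipartite matching. In *STOC*.

Lv, H.; Zhang, C.; Zheng, Z.; Luo, T.; Wu, F.; and Chen, G. 2020. Mechanism design with predicted task revenue for bike sharing systems. In *AAAI*. arXiv:1911.07706.

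Mehta, A.; Saberi, A.; Vazirani, U.; and Vazirani, V. 2007. AdWords and generalized online matching. *Journal of the ACM* 54.

Myerson, R. B. 1981. Optimal auction design. *Mathematics of Operations Research* 6.

Neely, M. J. 2010. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool.

Panter, P. F., and Dite, W. 1951. Quantization distortion in pulse-count modulation with nonuniform spacing of levels. *Proceedings of the IRE* 39.

Rödl, V., and Sales, M. 2022. A blurred view of van der Waerden type theorems. *Combinatorics, Probability and Computing* 31.

Vaze, R. 2017. Online knapsack problem and budgeted truthful bipartite matching. In *INFOCOM*. arXiv:1611.09012.

Zhang, C.; Wu, F.; and Bei, X. 2018. An efficient auction with variable reserve prices for ridesourcing. In *PRICAI*.
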